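# A short proof that a concave analytic entropy functional can be Lesche unstable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $g$ be concave on $[0,1]$, not identically zero, with $g(0)=g(1)=0$. We show by iterating one inequality that if $S(p)=\sum_i g(p_i)$ is Lesche stable, then $g(K^{-n})=O(2^{-n})$ for some integer $K\ge 2$. The counterexample $\sin(\pi/(1-\ln x))$ of El Kaabouchi et al. follows, since its values at $K^{-n}$ are of order $1/n$. We also obtain a second counterexample, concave on $[0,1]$ and analytic on $]0,1]$, which is checked without computing any derivative.

Lesche [1] asked that two close probability distributions have close entropies, relative to the maximal entropy and uniformly in the number of states. The Shannon and Tsallis entropies meet this requirement [1][2], and the question was raised for general analytic forms $S(p)=\sum_i g(p_i)$ in [3]. El Kaabouchi, Wang, Ou, Chen, Su and Le Méhauté [4] proved that concavity on $[0,1]$ and analyticity on $]0,1]$ do not suffice, by means of $h(x)=\sin(\pi/(1-\ln x))$. Their proof uses a lemma on the concavity of composite functions, a maximization by Lagrange multipliers and the limit of $h(1/x^2)/h(1/x)$. Two later results give other routes to the instability. Thurner and Hanel [5, Theorem 4] state a criterion in terms of the continuity of $z\mapsto\lim_{x\to0}g(zx)/g(x)$; it presupposes that this limit exists, and their argument optimizes over pairs of distributions. Hanson and Datta [6] and Pinelis [7] determine the exact modulus of continuity of such entropies by majorization.

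In this note we show that the order of magnitude of $h$ near $0$ is already enough. Stability forces $g$ to be at least halved at each step along a geometric sequence, which no function of order $1/\ln(1/x)$ can do. The proof uses none of the results above, only Jensen's inequality and elementary calculus. The test distributions are of the kind introduced in [1] and used in [2][4], and the iteration of a dilation inequality is a familiar device in the theory of regular variation [8]. The concavity of $h$ is reduced to one identity, which expresses the observation of [4] that $\pi/(1-\ln x)$ has its inflection where the sine is maximal.

**Lemma 1.** Set $h(0)=0$ and

$$h(x)=\sin\left(\frac{\pi}{1-\ln x}\right),\qquad x\in\,]0,1].$$

This function is continuous and concave on $[0,1]$, analytic on $]0,1]$, and vanishes at $0$ and $1$.

*Proof*

The function $\theta=\pi/(1-\ln x)$ is analytic on $]0,1]$ with values in $]0,\pi]$. It equals $\pi$ at $1$ and tends to $0$ at $0$. This gives everything but concavity. From $\theta'=\theta^2/(\pi x)$ we get $h'=\theta^2\cos\theta/(\pi x)$ and

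$$h''=-\left(\frac{\theta}{\pi x}\right)^2\Big[\theta^2\sin\theta+(\pi-2\theta)\cos\theta\Big]\le 0,$$

because on $]0,\pi]$ the sine is nonnegative and $\cos\theta$ has the sign of $\pi-2\theta$. Concavity extends to $[0,1]$ by continuity. ∎

**Definition 2.**

Let $S_{N,\max}$ be the maximum of $S$ over the probability distributions on $N$ states. The entropy $S$ is *Lesche stable* when for each $\varepsilon>0$ there is $\delta>0$ such that, for all $N\ge2$ and all distributions $p,p'$ on $N$ states,

$$\|p-p'\|_1<\delta\ \Rightarrow\ |S(p)-S(p')|<\varepsilon\,S_{N,\max}.$$

**Proposition 3.**

i) Let $g$ be concave on $[0,1]$, not identically zero, with $g(0)=g(1)=0$. If $S(p)=\sum_i g(p_i)$ is Lesche stable, there is an integer $K\ge2$ such that $g(K^{-n})=O(2^{-n})$ as $n\to\infty$.

ii) The entropy $\sum_i h(p_i)$ is not Lesche stable.

*Proof*

i) Concavity gives $g\ge0$ and, by Jensen's inequality, $S_{N,\max}=Ng(1/N)$. Take the $\delta$ corresponding to $\varepsilon=1/4$ and an integer $K\ge\max(2,2/\delta)$. For $N\ge2$, consider the distributions on $N$ states

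$$p=(1,0,\dots,0),\qquad p'=\left(1-\frac{N-1}{KN},\frac1{KN},\dots,\frac1{KN}\right).$$

Since $\|p-p'\|_1=2(N-1)/(KN)<\delta$ and $S(p)=0$,

$$(N-1)\,g\left(\frac1{KN}\right)\le S(p')<\varepsilon N g\left(\frac1N\right).\tag{1}$$

Now $\varepsilon N\le (N-1)/2$, so the choice $N=K^n$ yields $g(K^{-n-1})\le\frac12\,g(K^{-n})$ for every $n\ge1$. Hence $g(K^{-n})=O(2^{-n})$.

ii) By lemma 1, part i) applies to $h$. But for every $K\ge2$,

$$h(K^{-n})=\sin\left(\frac{\pi}{1+n\ln K}\right)\sim\frac{\pi}{n\ln K},$$

which is not $O(2^{-n})$. ∎

Lemma 1 and proposition 3 ii) contain the whole of Proposition 5 of [4]. If one wants a counterexample but not this particular one, the computation of $h''$ can be dropped as well, by using the classical integral form of the logarithmic mean.

**Corollary 4.** The function

$$\ell(x)=\int_0^1(x^q-x)\,dq$$

is continuous and concave on $[0,1]$, analytic on $]0,1]$, and vanishes at $0$ and $1$. The entropy $\sum_i\ell(p_i)$ is not Lesche stable.

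*Proof*

For $0<q\le1$, the integrand is concave in $x$ and vanishes at $0$ and $1$, so the same holds for $\ell$. For $0<x<1$, integration gives

$$\ell(x)=\frac{x-1}{\ln x}-x.$$

This tends to $0$ at $0$, and its singularity at $1$ is removable, with value $0$. Finally, $\ell(K^{-n})\sim1/(n\ln K)$ for every $K\ge2$, so proposition 3 i) excludes stability. ∎

To sum up, a nonzero concave function vanishing at $0$ and $1$ can generate a stable entropy only if it decays geometrically along some sequence $K^{-n}$. The functions $h$ and $\ell$ both fail because they decay like $1/n$. The second example also shows that stability can be lost by averaging. Indeed, for $0<q<1$ the function $x^q-x$ generates a multiple of the Tsallis entropy, which is stable [2]. Entropies arising from a distribution of the index $q$ were considered earlier in [9].

We add that the instability of $h$ and $\ell$ is as large as possible. Suppose the condition of definition 2 held for a single $\varepsilon<1$. Choose $K\ge\max(2,2/\delta)$ so large that $\rho=\varepsilon K/(K-1)<1$. Then (1) with $N=K^n$ gives $g(K^{-n-1})\le\rho\,g(K^{-n})$ for all $n\ge1$, which is again impossible for $g=h$ or $g=\ell$. Since $0\le S\le S_{N,\max}$, it follows that for these two entropies and every $\delta>0$,

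$$\sup_{N\ge2}\ \sup_{\|p-p'\|_1<\delta}\frac{|S(p)-S(p')|}{S_{N,\max}}=1.$$
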